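# A Fixed-Parameter Algorithm for Solving Generalized Nonlinear Multiplicative Programs to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized nonlinear multiplicative program (MP) with rational data, $n$ variables and $M$ monomial terms. We give a deterministic algorithm that either correctly reports infeasibility or returns a point satisfying the constraints and attaining the global minimum up to a relative tolerance $\epsilon$. It uses at most $C(n,M)L^8$ bit operations, where $L$ is the input length plus $\log_2(1/\epsilon)$. Thus the exponent does not depend on the dimension, the exponents of the monomials enter only through their bit length, and no nondegeneracy assumption is needed. The constant $C(n,M)$ is finite but is not estimated, so the result is theoretical. By comparison, branch and bound with convex relaxations can need order $\epsilon^{-(n-1)/2}$ boxes.

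## 1. Introduction

The subject of this paper is the generalized nonlinear multiplicative program

$$
(\mathrm{MP})\quad
\begin{cases}
\min & f_0(y)\\
\text{s.t.} & f_j(y)\le 1,\quad j=1,\dots,p,\\
& f_{p+1}(y)\ge 1,\\
& y\in\Omega_0=\prod_{i=1}^n[\underline y_i,\overline y_i],\quad \underline y_i>0,
\end{cases}
$$

where

$$
f_j(y)=\prod_{k\in\mathcal K_j}\Big(\sum_{l\in\mathcal T_k}\beta_l\prod_{i=1}^n y_i^{\alpha_{li}}\Big)^{\gamma_k},\qquad \beta_l>0,\ \gamma_k>0 .
$$

The sets $\mathcal K_j$ are nonempty and pairwise disjoint, and so are the sets $\mathcal T_k$. We write $M=\sum_k|\mathcal T_k|$ for the number of terms and $f^*$ for the optimal value, with $f^*=+\infty$ if (MP) is infeasible.

Such models arise in engineering design when a geometric program acquires a reversed inequality. Yang, Shen and Pei [1] treat (MP) by rectangular branch and bound in the variables $\ln y_i$. Their main result [1, Theorem 9] states that the incumbent is $\epsilon$-optimal if the algorithm stops, and that accumulation points are globally optimal if it does not. It gives no bound on the work.

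Other relevant methods fall into three groups.

- *Subdivision and approximation schemes.* Branch-and-bound methods for related models appear in [2, 3]. Bounds polynomial in $1/\epsilon$, with an exponent that grows with a structural parameter, are known for low-rank objectives [4], for polynomial programs of bounded treewidth [5] and, recently, for a pricing model [6].
- *Real algebraic methods* [7, 8]. These are polynomial in $\log(1/\epsilon)$, but cost $\Delta^{O(n)}$ for polynomials of degree $\Delta$. For (MP), $\Delta$ can be exponential in the input length.
- *Fewnomial methods.* Logarithmic dependence on the degree is known for univariate sparse polynomials [9] and for unconstrained optimization with at most $n+2$ terms [10]. The Khovanskii–Rolle continuation of Bates and Sottile [11] applies to general fewnomial systems, but we know of no bit-complexity bound for it.

Our aim is a worst-case bound for all rational instances of (MP). Let the data be written in binary, let $\epsilon<1$ be a power of two, and let $L$ be the input length plus $\log_2(1/\epsilon)$. An *$\epsilon$-solution* is a rational point $y\in\Omega_0$ with

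$$
f_j(y)\le1+\epsilon\ \ (1\le j\le p),\qquad f_{p+1}(y)\ge1-\epsilon,\qquad f_0(y)\le(1+\epsilon)f^*. \tag{1}
$$

A tolerance in the constraints is needed for rational output, as the pair $y^2/2\le1$, $y^2/2\ge1$ shows.

Theorem 7 finds an $\epsilon$-solution, or correctly reports infeasibility, in $C(n,M)L^8$ bit operations. Truncating the exponentials in our reformulation and applying [8] would give $L^{O(n+M)}$. The main point is that the exponent can be made an absolute constant. To our knowledge, no bound of this form was known for (MP).

Several ideas are borrowed. Removing exponentials one at a time by following curves is Khovanskii's method [12], made into an algorithm in [11]. Covering a curve by logarithmically many analytic charts goes back to Yomdin (see [13]), and uniform parametrizations of subanalytic families are developed in [14, 15]. Taylor steps whose order grows with the precision are used, for example, in [16]. What we add is a quantitative form of Khovanskii's step that needs no genericity, and a path follower whose number of steps is quadratic in the *logarithm* of the condition bound.

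Section 2 reformulates (MP) over a box. Section 3 develops the strategies of the algorithm, and Section 4 states it and bounds its cost. Section 5 gives two examples, and Section 6 concludes.

## 2. Exponential Reformulation

Throughout, $\|\cdot\|$ is the maximum norm. Constants in $O(\cdot)$ depend only on $n$ and $M$ or, in Section 3, on the format defined there. They are computable from these parameters, except for those derived from Fact C below, which occur only in the running-time analysis. We use fast integer multiplication and fast evaluation of $\exp$ and $\ln$ [17].

Put

$$
t_l(y)=\ln\beta_l+\sum_i\alpha_{li}\ln y_i,\qquad S_k(y)=\ln\sum_{l\in\mathcal T_k}e^{t_l(y)},\qquad F_j(y)=\ln f_j(y)=\sum_{k\in\mathcal K_j}\gamma_kS_k(y).
$$

Choose an integer $V=2^{O(L)}$ bounding all $|t_l|$, $|S_k|$ and $|F_j|$ on $\Omega_0$, and let $V'=V\lceil1+\sum_k|\gamma_k|\rceil$.

The $t_l$ may range over exponentially long intervals. The following lifting exponentiates only variables of magnitude $O(L)$. For a positive integer $H$, let $\mathcal U$ be the box of vectors $u=(y,x,b,\xi,\pi,z,\omega)$ with

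$$
y\in\Omega_0,\quad x_i,b_l\in[-L,L],\quad \xi_l\in[-H,0],\quad \pi_l\in[0,2V],\quad z_k\in[-V,V],\quad \omega_j\in[0,V].
$$

For $l\in\mathcal T_k$ and $1\le j\le p$, define the *residuals*

$$
\begin{gathered}
e^{x_i}-y_i,\qquad e^{b_l}-\beta_l,\qquad b_l+\sum_i\alpha_{li}x_i-z_k+\pi_l-\xi_l,\qquad \pi_le^{\xi_l},\\
\sum_{l\in\mathcal T_k}e^{\xi_l}-1,\qquad \sum_{k\in\mathcal K_j}\gamma_kz_k+\omega_j,\qquad \sum_{k\in\mathcal K_{p+1}}\gamma_kz_k-\omega_{p+1}.
\end{gathered}
$$

Let $R(u)$ be the sum of their squares, and set

$$
\Phi(u)=\sum_{k\in\mathcal K_0}\gamma_kz_k+\Lambda R(u). \tag{2}
$$

**Theorem 1.** *One can choose integers $\Lambda=2^{O(L)}$ and $H=O(L)$ so that the following holds for every rational $u\in\mathcal U$ with $\Phi(u)\le\min_{\mathcal U}\Phi+\epsilon/8$.*

*(i) If $\Phi(u)>V'+1/4$, then (MP) is infeasible.*

*(ii) If $\Phi(u)\le V'+1$, then the component $y$ of $u$ is an $\epsilon$-solution.*

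*Proof.* Suppose that all residuals at a point of $\mathcal U$ have absolute value at most $\rho\le 2^{-L-1}$. Then $|x_i-\ln y_i|$ and $|b_l-\ln\beta_l|$ are at most $2^{L+1}\rho$. Hence $t_l(y)-z_k$ is within $2^{O(L)}\rho$ of $\xi_l-\pi_l$. Also,

$$
0\le e^{\xi_l}-e^{\xi_l-\pi_l}\le\pi_le^{\xi_l}\le\rho,
$$

so $\sum_{l\in\mathcal T_k}e^{\xi_l-\pi_l}$ is within $(M+1)\rho$ of $1$. It follows that there is an integer $\Gamma=2^{O(L)}$, independent of $H$, such that

$$
\Big|F_j(y)-\sum_{k\in\mathcal K_j}\gamma_kz_k\Big|\le\Gamma\rho\quad\text{for all }j,\text{ provided that }\rho\le1/\Gamma. \tag{3}
$$

Fix $\rho=\epsilon/(8\Gamma)$ and $\Lambda=(2V'+1)/\rho^2$. Choose $H=O(L)$ with $2M\Lambda(2V+M)^2e^{-2H}\le\epsilon/8$.

Suppose that (MP) is feasible, and let $y$ be optimal. Lift $y$ to $\mathcal U$ by setting

$$
x=\ln y,\quad b=\ln\beta,\quad z_k=S_k(y),\quad \xi_l=\max\{t_l(y)-z_k,-H\},\quad \pi_l=\xi_l-t_l(y)+z_k,\quad \omega_j=|F_j(y)|.
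$$

Only residuals of the fourth and fifth kinds can be nonzero. There are at most $2M$ of them, and each has absolute value at most $(2V+M)e^{-H}$. Thus $\min\Phi\le\ln f^*+\epsilon/8$, and the given point satisfies $\Phi(u)\le\ln f^*+\epsilon/4\le V'+1/4$. This proves (i).

In case (ii), $\Lambda R(u)\le2V'+1$, so every residual has absolute value at most $\rho$. By (3), $F_j(y)\le\epsilon/4$ for $1\le j\le p$, and $F_{p+1}(y)\ge-\epsilon/4$. Moreover, $F_0(y)\le\Phi(u)+\epsilon/8\le\ln f^*+3\epsilon/8$. Exponentiating gives (1). ∎

Parametrize the ranges of $y,\pi,z,\omega$ affinely by $[0,1]$, and multiply $\Phi$ by a common denominator. The result is a polynomial of degree at most four in at most $2n+5M$ variables and their exponentials. Its coefficients are integers of magnitude $2^{O(L)}$, and its domain is a full-dimensional box with integer endpoints of magnitude $O(L)$.

## 3. Key Strategies

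Let $0\le r\le m$, and let $B\ge1$ be an integer. A *system of format $(m,r,d)$ and size $B$* is a map

$$
G(x)=P(x,e^{x_1},\dots,e^{x_r}),\qquad x\in\mathbb R^m,
$$

where $P$ consists of $m$ polynomials of degree at most $d$ with integer coefficients of absolute value at most $2^B$. A zero $x$ of $G$ is *$B$-regular* if $\|x\|\le B$ and $|\det G'(x)|\ge2^{-B}$.

The size and the regularity parameter may always be increased. We clear denominators without comment, since this only increases $|\det G'|$.

For $r\ge1$ we use the deformation

$$
G(x,s)=P(x,e^{x_1},\dots,e^{x_{r-1}},e^{x_r+s}),\qquad J(x,s)=\det\partial_xG(x,s). \tag{4}
$$

A *$B$-regular path* is a continuous map $x:[0,s_0]\to\mathbb R^m$, with $s_0\le B$, along which $G(x(s),s)=0$, $\|x(s)\|\le B$ and $|J(x(s),s)|\ge2^{-B}$.

### 3.1. Three Known Results

**Fact A** (Khovanskii [12]; see also [18]). *Consider finitely many real polynomials of degree at most $d$ in $x\in\mathbb R^m$ and in $r$ exponentials of linear functions of $x$. The number of connected components of their common zero set is bounded by an explicit function of $m,r,d$.*

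The same kind of bound holds if a bounded number of weak inequalities is added, since these become equations with squared slack variables.

**Fact B** (Renegar [7]). *There is an algorithm that decides existential sentences over the reals with $B$-bit integer coefficients in $O(B^2)$ bit operations. The constant depends only on the number of variables, the degrees, and the number and Boolean arrangement of the polynomials.*

A set or function is *globally subanalytic* if it is first-order definable from the real field and from analytic functions restricted to compact boxes [19].

**Fact C** (preparation theorem; Parusiński [20], Lion and Rolin [21]). *Let $\phi:\mathbb R^N\times\mathbb R\to\mathbb R$ be globally subanalytic. Its domain has a finite partition into globally subanalytic cells, whose nonempty fibers over $\mathbb R^N$ are points or open intervals. On each cell of the second kind,*

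$$
\phi(a,t)=g(a)\,|t-\theta(a)|^{q}\;U\big(\psi(a),\ g_1(a)|t-\theta(a)|^{1/e},\ g_2(a)|t-\theta(a)|^{-1/e}\big).
$$

*Here $q$ is rational, $e$ is a positive integer, $\psi$ is vector-valued, and $t\ne\theta(a)$ on the cell. The argument of $U$ stays in a compact set, near which $U$ is analytic and nonzero.*

We need the following consequence. Let $E_a$ be the set of endpoints of the fibers over $a$. Its cardinality is bounded independently of $a$. If $t\notin E_a$, then $|t-\theta(a)|\ge\operatorname{dist}(t,E_a)$, because $\theta(a)$ lies outside the fiber containing $t$.

For complex $t'$ with $|t'-t|\le\operatorname{dist}(t,E_a)/C$, the ratio $(t'-\theta(a))/(t-\theta(a))$ is therefore within $1/C$ of $1$. For large $C$, the argument of $U$ stays in a fixed complex neighborhood of the compact set on which $U$ is holomorphic and bounded. Hence, for some $C$ depending only on $\phi$:

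$(\ast)$ *The germ of $\phi(a,\cdot)$ at $t$ extends holomorphically to the disc of radius $\operatorname{dist}(t,E_a)/C$ about $t$, and it is bounded there by $C|\phi(a,t)|$.*

### 3.2. Analyticity Along a Path

Adjoin an unknown $v$ to (4), write $X=(x,v)$, and put

$$
\mathcal G(X,s)=\big(G(x,s),\ 2^BvJ(x,s)-1\big).
$$

Then $\det\partial_X\mathcal G=2^BJ^2$, which is nonzero at every zero of $\mathcal G$. A *branch* is a continuous map $X(s)$ on an interval with $\mathcal G(X(s),s)=0$. By the implicit function theorem, a branch is analytic and is determined on its interval by any one of its points. A $B$-regular path gives a branch with $\|X\|\le B$.

**Lemma 2.** *There is a constant $C\ge1$, depending only on the format, with the following property. Let $X$ be a branch on a compact interval $I\subseteq[0,B]$ with $\|X\|\le B+3$. Then there is a set $E\subseteq I$ of $O(B)$ points, with $\operatorname{dist}(s,E)\le1$ on $I$, such that*

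$$
\frac{\|X^{(j)}(s)\|}{j!}\le\Big(\frac{C}{\operatorname{dist}(s,E)}\Big)^j\qquad(s\in I\setminus E,\ j\ge1). \tag{5}
$$

*Proof.* Put into $E$ the endpoints of $I$, the integers in $I$, and all $s$ at which a nonconstant coordinate $X_i$ takes an integer value. For a fixed integer $n_i$, the solutions of $X_i(s)=n_i$ give isolated points of the set $\{\mathcal G=0,\ X_i=n_i\}$. By Fact A there are $O(1)$ of them. So far, therefore, $|E|=O(B)$.

Between consecutive points of $E$ we can write $(X(s),s)=(\mathbf n+u,\,n_0+t)$, with fixed integers $\mathbf n,n_0$ and with $(u,t)\in[0,1]^{m+2}$. In these coordinates, $\mathcal G$ is a tuple $\mathcal G_a(u,t)$ of polynomials of bounded degree in

$$
u,\ e^{u_1},\dots,e^{u_{r-1}},\ e^{u_r+t},
$$

with some real coefficient vector $a$.

Now let $a$ range over *all* real coefficient vectors for that degree. The set

$$
\{(a,t,u):\ (u,t)\in[0,1]^{m+2},\ \mathcal G_a(u,t)=0,\ \det\partial_u\mathcal G_a(u,t)\ne0\}
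$$

is globally subanalytic and depends only on the format. By Fact A, its fibers over $(a,t)$ have $O(1)$ points. Let $\phi_\nu(a,t)$ be the $\nu$th smallest number occurring as a coordinate of a point of the fiber, or $0$ if there is no such number. This defines $O(1)$ globally subanalytic functions with values in $[0,1]$.

Apply $(\ast)$ to each $\phi_\nu$. On each of our $O(B)$ subintervals, add to $E$ the points of the corresponding sets $n_0+E_a$ that lie in that subinterval. We still have $|E|=O(B)$, and on the subinterval $\operatorname{dist}(s,E)\le\operatorname{dist}(t,E_a)$.

On a component of $I\setminus E$, all the functions $\phi_\nu(a,\cdot)$ are analytic, and the analytic function $u_i$ equals one of them at each point. By the identity theorem, it equals one of them throughout the component. Cauchy's estimate on the disc in $(\ast)$ gives (5), after enlarging $C$. ∎

### 3.3. Long-Step Path Following

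Newton's method alone allows steps of length $2^{-O(B)}$. The next algorithm takes steps proportional to $\operatorname{dist}(s,E)$, without knowing $E$ or $C$.

**Lemma 3.** *There are a computable constant $c_0$ and an algorithm with the following properties. The input is a system of size $B$ with $r\ge1$, a dyadic $s_0\in[0,B]$ and a rational point $\tilde x$, the last two of bit length $O(B)$. The algorithm always halts after $O(B^8)$ bit operations and returns at most one point. If $\|\tilde x-x(s_0)\|\le2^{-c_0B}$ for a $B$-regular path $x$ on $[0,s_0]$, it returns a point within $2^{-B}$ of $x(0)$.*

*Proof.* We describe the components of the algorithm and then count its steps.

*Correction.* Let $Y$ be real, with $\|Y\|\le B+2$, and let $s\in[0,B]$. If $\|\mathcal G(Y,s)\|\le1/2$, then the last component of $\mathcal G$ gives $|J|\ge2^{-B-1}/(B+2)$. So a single number $\Theta=2^{O(B)}$, with $\Theta\ge1$, bounds both $\|\partial_X\mathcal G(Y,s)^{-1}\|$ and the Lipschitz constant of $\partial_X\mathcal G(\cdot,s)$ on $\{\|X\|\le B+3\}$.

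Choose an integer $A=O(B)$ with $2^A\ge2\Theta^2$. The map $X\mapsto X-\partial_X\mathcal G(Y,s)^{-1}\mathcal G(X,s)$ has Lipschitz constant at most $1/2$ on the ball of radius $2^{-A}$ about $Y$. The contraction principle gives:

(N) *If $\|Y\|\le B+2$, $s\in[0,B]$ and $\|\mathcal G(Y,s)\|\le2^{-3A}$, then $\mathcal G(\cdot,s)$ has exactly one zero within $2^{-A}$ of $Y$, and this zero lies within $2^{-2A}$ of $Y$.*

We say that $Y$ *represents* this zero. Iterating the contraction yields $O(B^2)$ bits of the zero in $O(B^5)$ bit operations.

*Start.* The algorithm approximates $(\tilde x,\,2^{-B}/J(\tilde x,s_0))$ and tries to verify the hypothesis of (N), working with $O(B)$ bits. It stops if this fails. For large enough $c_0$, the verification succeeds whenever $\tilde x$ is as in the statement, and the represented zero lies on the branch given by the path.

A *state* is a dyadic number $s$ together with a represented zero $X$. At each state, estimate $\|X\|$ to within $1/4$, and stop if the estimate exceeds $B+1/2$. This never happens on a $B$-regular path, and in any run that continues we have $\|X\|\le B+1$. If $s=0$, return the $x$-part of $X$ to accuracy $2^{-B}$. Otherwise make a step as follows.

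*Taylor coefficients.* Let $c_j=X^{(j)}(s)/j!$ be the coefficients of the local branch, and let $D=O(B)$ be an order fixed below. Along a branch,

$$
X'=-2^Bv^2\operatorname{adj}(\partial_X\mathcal G)\,\partial_s\mathcal G .
$$

Append the $r$ exponentials in (4) to $X$. The resulting vector $W$ satisfies $\|W\|\le2^{O(B)}$ and a differential equation $W'=\mathcal P(W)$. Here $\mathcal P$ is a polynomial map of bounded degree with integer coefficients of magnitude $2^{O(B)}$.

By induction, $W^{(j)}=\mathcal P_j(W)$, where $\mathcal P_j$ has degree $O(j)$ and integer coefficients whose absolute values sum to at most $j!\,2^{O(Bj)}$. Consequently

$$
\|c_j\|\le2^{O(Bj)}\qquad(j\ge1), \tag{6}
$$

and an error in $W$ is amplified in $c_j$ by a factor of at most $2^{O(Bj)}$. Thus $O(B^2)$ bits of $W$ determine approximations $\tilde c_j$ with $\|\tilde c_j-c_j\|\le16^{-D}$ for $0\le j<D$.

We do not expand $\mathcal P_j$. Instead, starting from the rounded value of $W$, we compute successive derivatives exactly by applying Leibniz's rule to the monomials of $\mathcal P$. This takes $O(D^2)$ operations on dyadic numbers with $O(B^3)$ bits, hence $O(B^5\log^2(2B))$ bit operations.

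*The step.* Let $\sigma$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$
\|\tilde c_j\|\sigma^j\le8^{-j}\qquad(1\le j<D). \tag{7}
$$

Test (7) implies $\|c_j\|\sigma^j\le4^{-j}$ for these $j$. Conversely, (7) holds whenever $\|c_j\|\sigma^j\le16^{-j}$ for these $j$. By (6), $\sigma\ge\sigma_0$ for some power of two $\sigma_0=2^{-O(B)}$.

Put $Y(\tau)=\sum_{j<D}c_j(-\sigma\tau)^j$. For complex $|\tau|\le2$ we have $\|Y(\tau)\|\le B+2$. The holomorphic function $\mathcal G(Y(\tau),s-\sigma\tau)$ is therefore bounded on this disc by $2^{O(B)}$, independently of $D$. It vanishes to order at least $D$ at $\tau=0$. By the Schwarz lemma, it is at most $2^{O(B)-D}$ for $|\tau|\le1$. Choose $D=O(B)$ so that this is at most $2^{-3A-1}$.

Let $s'=\max\{s-\sigma,0\}$. By (N), $Y(\tau)$ represents a zero for every real $\tau\ge0$ with $s-\sigma\tau\ge s'$. The uniqueness in (N) and the implicit function theorem show that these zeros depend continuously on $\tau$. They therefore continue the branch over $[s',s]$, with $\|X\|\le B+3$.

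The computable point $\sum_{j<D}\tilde c_j(s'-s)^j$ is within $D16^{-D}$ of the corresponding value of $Y$, which has norm at most $B+4/3$. For $D$ a large enough multiple of $B$, it therefore represents $X(s')$. This gives the next state.

All states lie on one branch, so the output is correct when the algorithm starts near a $B$-regular path. Since $\sigma\ge\sigma_0$, all values of $s$ have $O(B)$ bits.

*Number of steps.* Apply Lemma 2 to the branch traced in any run. By (5) and (7), every step that is not cut short at $0$ has length at least

$$
\max\{\sigma_0,\ \operatorname{dist}(s,E)/(32C)\}.
$$

Fix $e\in E$, and consider the states whose nearest point of $E$ is $e$. Only $O(1)$ of them lie within $\sigma_0$ of $e$. For each $i$, only $O(C)$ of them satisfy $2^{-i-1}<|s-e|\le2^{-i}$. There are $O(B)$ relevant values of $i$ and $O(B)$ points $e$, so there are $O(B^2)$ steps. The total cost is $O(B^7\log^2(2B))=O(B^8)$. ∎

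### 3.4. Removing One Exponential

We next connect each regular zero to a regular zero of a system with one exponential fewer. Nothing is assumed about the other zeros, which may be singular or nonisolated.

**Lemma 4.** *Let $G$ have format $(m,r,d)$ with $r\ge1$, and size $B$. One can construct an integer $B_1=O(B)$, with $B_1\ge B$, and $O(1)$ systems of format $(m+1,r-1,O(1))$ and size $B_1$, with the following property. For every $B$-regular zero $x^\circ$ of $G$, there is a $B_1$-regular path $x$ on an interval $[0,s^*]$ such that $x(0)=x^\circ$ and*

$$
\big(x(s^*),\ 2^{-3B}e^{x_r(s^*)+s^*}\big)
$$

*is a $B_1$-regular zero of one of these systems.*

*Proof.* Put $\zeta=2^{-3B}e^{x_r+s}$. In the coordinates $(x,\zeta)$, both $G(x,s)$ and $J(x,s)$ are polynomials in $x,\zeta,e^{x_1},\dots,e^{x_{r-1}}$. So is

$$
\Psi=J^2\,(1-\zeta)\prod_{i=1}^m\big((B+1)^2-x_i^2\big).
$$

Continue $x^\circ$ to a path $x(s)$ of zeros of (4) for increasing $s$, and let $h(s)$ be the value of $\Psi$ along it. At $s=0$ we have $\zeta\le1/2$, so $h(0)\ge\eta:=2^{-2B-1}$.

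As long as $h>\eta/2$, no factor of $\Psi$ vanishes. Hence

$$
\|x\|<B+1,\qquad 0<\zeta<1,\qquad s<5B,\qquad J^2\ge\frac{\eta}{2(B+1)^{2m}}. \tag{8}
$$

Under these bounds $x'(s)$ is bounded, so the path has a limit at the end of any such interval and continues beyond it. There is therefore a first $s_1\le5B$ with $h(s_1)=\eta/2$. The restriction of the path to $[0,s_1]$ is $O(B)$-regular.

Let $\mathcal D$ be the Jacobian determinant of $(G,\Psi)$ with respect to $(x,s)$. The Schur complement formula gives $\mathcal D=Jh'$ along the path.

Fix $\tau>0$. Unless $h'^2\equiv\tau^2$, the points of the path with $|h'|=\tau$ are isolated points of the set $\{G=0,\ \mathcal D^2=\tau^2J^2\}$. By Fact A, in either case the set

$$
Z_\tau=\{s\in[0,s_1]:|h'(s)|<\tau\}
$$

is a union of at most $N$ intervals, where $N\ge1$ is computable from the format.

Take $\tau=\eta/(11NB)$, and consider the $N+1$ levels

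$$
\lambda_i=\frac\eta2\Big(1+\frac iN\Big),\qquad i=0,\dots,N.
$$

The function $h$ attains each of them on $[0,s_1]$. On each interval of $Z_\tau$ it varies by at most $5B\tau<\eta/(2N)$, so it attains at most one level there. Hence there are $i$ and $s^*\in[0,s_1]$ with $h(s^*)=\lambda_i$ and $|h'(s^*)|\ge\tau$.

The required systems are $(G,\Psi-\lambda_i)$, for $0\le i\le N$, in the unknowns $(x,\zeta)$. They do not depend on $x^\circ$. The change of variables $(x,s)\mapsto(x,\zeta)$ has determinant $\zeta$. At the point just found, the Jacobian determinant of the new system is thus $Jh'/\zeta$, and its absolute value is at least $2^{-O(B)}$ by (8). ∎

**Theorem 5.** *Given a system of size $B$, one can compute in $O(B^8)$ bit operations a list of $O(1)$ rational points, of bit length $O(B)$, such that every $B$-regular zero is within $2^{-B}$ of a listed point.*

*Proof.* We use induction on $r$.

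For $r=0$, there are $O(1)$ zeros with $\det G'\ne0$, by Fact A. Bisect $[-B,B]^m$ repeatedly in all coordinates, and use Fact B to retain only the closed cubes containing such a zero. Only $O(1)$ cubes survive at each level. After $O(B)$ levels, output their centers.

For $r\ge1$, apply the induction hypothesis to the systems of Lemma 4, with a size parameter $B_2=O(B)$ chosen below. Let $x^\circ$ be a $B$-regular zero, and let $x(\cdot)$ and $s^*$ be as in that lemma. Some listed point $(\tilde x,\tilde\zeta)$ is within $2^{-B_2}$ of the corresponding zero $(x(s^*),\zeta)$.

We have $\zeta\ge2^{-3B}e^{-B_1}$ and $s^*=\ln(2^{3B}\zeta)-x_r(s^*)$. By rounding down and truncating at $0$, we can therefore compute a dyadic $s_0\in[0,s^*]$ with $s^*-s_0\le2^{O(B)-B_2}$. Since $\|x'\|\le2^{O(B)}$ along the path,

$$
\|\tilde x-x(s_0)\|\le2^{O(B)-B_2}.
$$

The implied constants do not depend on $B_2$. Choose $B_2$ so that the right side is at most $2^{-c_0B_1}$. Lemma 3, with parameter $B_1$, then returns a point within $2^{-B}$ of $x^\circ$.

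We perform this computation for every listed point, discarding those for which $\tilde\zeta$ is below half the stated lower bound or $s_0>B_1$. Lemma 3 bounds the cost for spurious points as well. There are $O(1)$ recursive calls and $O(1)$ paths, which completes the induction. ∎

### 3.5. Tilting the Objective

Minimizers need not be regular, so we add a small linear term to the objective. The passage from volume to a fixed grid follows Koiran [22].

**Lemma 6.** *Let $\Phi$ be a polynomial of degree at most $d$ in $x\in\mathbb R^m$ and $e^{x_1},\dots,e^{x_m}$, with integer coefficients of absolute value at most $2^B$. Let $\mathcal X\subseteq[-B,B]^m$ be a full-dimensional box with integer endpoints. One can construct $O(1)$ systems, of format depending only on $m,d$ and of size $B_3=O(B)$, one of which has a $B_3$-regular zero $x^\circ\in\mathcal X$ with*

$$
\Phi(x^\circ)\le\min_{\mathcal X}\Phi+2^{-B-1}.
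$$

*Proof.* Put $\delta=2^{-B}/(4mB)$ and $\eta=(\delta/(2B))^m/(4\cdot3^m)$. For a face of $\mathcal X$ with nonempty set $S$ of free coordinates, call $c\in[0,\delta]^m$ *bad* if some point $x$ of the face satisfies

$$
\nabla_S\Phi(x)=c_S,\qquad|\det\nabla^2_{SS}\Phi(x)|\le\eta .
$$

By the area formula, these vectors $c$ have volume at most $\eta(2B)^{|S|}\delta^{m-|S|}$. The union $\mathcal B$ over all faces is compact and occupies at most one quarter of $[0,\delta]^m$.

By Fact A and projection, $\mathcal B$ meets each axis-parallel line in at most $N$ intervals, where $N\ge1$ is computable from $m,d$. Let $g=2mN$. On such a line, the fraction of the grid $\{i\delta/g:0\le i<g\}$ lying in $\mathcal B$ exceeds the fraction of length lying in $\mathcal B$ by at most $N/g$.

Replace the uniform measure by the grid measure in one coordinate at a time. By Fubini's theorem, the fraction of bad points in the product grid is at most $1/4+mN/g<1$. So some grid point $c$ is not bad.

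For every grid point and every face, form the system consisting of $\partial_i\Phi=c_i$ for $i\in S$ and the equations fixing the other coordinates. For a grid point that is not bad, let $x^\circ$ minimize $\Phi-c^{T}x$ over $\mathcal X$. It lies in the relative interior of a face and solves the system of that face.

The Jacobian determinant there has absolute value greater than $\eta$, and equal to $1$ if the face is a vertex. Finally, $|c^Tx|\le2^{-B-2}$ on $\mathcal X$, which gives the bound on $\Phi(x^\circ)$. ∎

## 4. Algorithm and Its Complexity

### 4.1. Algorithm Statement

*Step 1 (reformulation).* Construct (2) and normalize it as at the end of Section 2, obtaining a function $\widehat\Phi$ on a box $\mathcal X$. Choose $B=O(L)$ so that the hypotheses of Lemma 6 hold and $2^{-B}\le\epsilon/8$.

*Step 2 (tilting).* Construct the systems of Lemma 6.

*Step 3 (continuation).* Choose $B_4=O(B)$, with $B_4\ge B_3$, so that $\widehat\Phi$ changes by at most $2^{-B-2}$ between points of $\mathcal X$ at distance at most $2^{-B_4}$. Apply Theorem 5 to each system, with parameter $B_4$.

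*Step 4 (selection).* Project every listed point onto $\mathcal X$, and evaluate $\widehat\Phi$ there to within $2^{-B-3}$. Select a point with the least computed value, and let $u\in\mathcal U$ be the corresponding point in the original coordinates.

*Step 5 (decision).* Evaluate $\Phi(u)$ to within $1/4$. If the result exceeds $V'+1/2$, report infeasibility. Otherwise return the component $y$ of $u$.

### 4.2. Complexity and Convergence

**Theorem 7.** *There is a function $C(n,M)$ such that, for every instance of (MP) with rational data and every power of two $\epsilon<1$, the algorithm halts after at most*

$$
C(n,M)\,L^8
$$

*bit operations. It either returns an $\epsilon$-solution or correctly reports that (MP) is infeasible.*

*Proof.* By Lemma 6 and Theorem 5, some listed point is within $2^{-B_4}$ of a point $x^\circ\in\mathcal X$ with $\widehat\Phi(x^\circ)\le\min\widehat\Phi+2^{-B-1}$. Projection onto $\mathcal X$ does not increase this distance. The value selected in Step 4 therefore exceeds $\min\widehat\Phi$ by at most

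$$
2^{-B-1}+2^{-B-2}+2\cdot2^{-B-3}=2^{-B}.
$$

Normalization multiplied $\Phi$ by a positive integer, so $\Phi(u)\le\min\Phi+\epsilon/8$. Theorem 1 now justifies both outcomes of Step 5.

The number and the formats of the systems are bounded in terms of $n$ and $M$, and their sizes are $O(L)$. Step 3 thus costs $O(L^8)$ and dominates the other steps. All constants used by the algorithm are computable from $n$ and $M$. The constant of Lemma 2 affects only the running time, so a single algorithm serves all $n$ and $M$. ∎

The theorem also yields convergence, and exact feasibility when the constraints have some slack.

**Corollary 8.** *Let (MP) be feasible, with rational data.*

*(a) As $\epsilon\to0$, every accumulation point of the returned points is a global minimizer.*

*(b) Let $f^*_\epsilon$ be the optimal value under the tightened constraints $f_j\le1/(1+\epsilon)$, $1\le j\le p$, and $f_{p+1}\ge1/(1-\epsilon)$. If $f_\epsilon^*<\infty$, one can compute in $O(L^8)$ bit operations a rational point $y$ that is exactly feasible for (MP) and satisfies $f_0(y)\le(1+\epsilon)f^*_\epsilon$. Moreover, $f^*_\epsilon\to f^*$ if some minimizer is a limit of points of $\Omega_0$ that satisfy all $p+1$ constraints strictly.*

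*Proof.* Part (a) follows by passing to the limit in (1). For (b), multiply $f_1,\dots,f_p$ by $1+\epsilon$ and $f_{p+1}$ by $1-\epsilon$, and apply Theorem 7. This at most doubles $M$. The last assertion follows from the continuity of $f_0$, since a strictly feasible point satisfies the tightened constraints for all small $\epsilon$. ∎

**Remark 9.** The proof never uses the sign of $\gamma_k$. Theorem 7 therefore holds for rational $\gamma_k$ of either sign. This covers any number of reversed constraints, as well as signomial constraints $g\le\tilde g$ between posynomials, written as $g\tilde g^{-1}\le1$.

## 5. Examples

We report no numerical experiments, because the constants in the construction rule out a direct implementation. The following two examples, both based on standard arguments, show what the bound means.

**Example 10.** For $n\ge2$, consider

$$
\min\ \sum_iy_i\qquad\text{s.t.}\quad\sum_iy_i\ge1,\quad y\in[1/(2n),1]^n .
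$$

The optimal logarithmic value is $0$. Suppose that a method ends with boxes in the variables $\ln y_i$ that cover the optimal set, each with a lower bound of at least $-\epsilon$. Suppose also that each bound is obtained by minimizing an underestimator of $F_0$ over a convex set containing the feasible points of the box. The algorithm of [1], when it stops, is of this kind, because its reduction cuts remove no optimal point.

If optimal points $y,y'$ lie in one box, their logarithmic midpoint lies in the relaxation. Hence

$$
-\epsilon\le\ln\sum_i\sqrt{y_iy_i'}\le-\frac12\sum_i\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2 .
$$

The vectors $(\sqrt{y_i})_i$, for optimal $y$, fill a region of positive area on the unit sphere. Each box covers a part of this region of Euclidean diameter at most $\sqrt{2\epsilon}$. So $\Omega(\epsilon^{-(n-1)/2})$ boxes are needed, an instance of the cluster effect [23]. Theorem 7 needs $O(\log^8(1/\epsilon))$ bit operations on the same problem.

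**Example 11.** The factor $C(n,M)$ cannot be polynomial unless $\mathrm P=\mathrm{NP}$. Given positive integers $a_i$ with sum $a$, take a constant objective, the box $[1/2,2]^n$, and the constraints

$$
\prod_iy_i^{a_i}\le1,\qquad\prod_iy_i^{-a_i}\le1,\qquad\prod_i\tfrac25\big(y_i+y_i^{-1}\big)\ge1 .
$$

A partition of the $a_i$ into two parts of equal sum gives a feasible point in $\{1/2,2\}^n$.

Conversely, let $y=e^x$ be an $\epsilon$-solution with $\epsilon\le1/(12a)$. By convexity, $\ln(\frac45\cosh x_i)\le-0.3(\ln2-|x_i|)$, so $\sum_i(\ln2-|x_i|)\le7\epsilon$. Also, $|\sum_ia_ix_i|\le\epsilon$. Choose signs $e_i=\pm1$ with $x_i=e_i|x_i|$. Then

$$
\Big|\sum_ia_ie_i\Big|\ln2\le8a\epsilon<\ln2,
$$

so these signs give a partition. The algorithm therefore decides PARTITION.

## 6. Concluding Remarks

Theorem 7 replaces the qualitative convergence statement of [1] by a worst-case bound for every rational instance of (MP). The bound is polynomial in the input length and in $\log(1/\epsilon)$, with exponent $8$ in every dimension and a factor depending only on $n$ and $M$.

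The result has two main limitations. First, the preparation theorem is used only qualitatively, so we give no explicit or computable bound for $C(n,M)$. An effective version of Lemma 2 would supply one. Second, the algorithm does not decide exact feasibility: an infeasible instance that is within the tolerance of being feasible may receive either answer.

## References

[1] L.-P. Yang, P.-P. Shen, and Y.-G. Pei, "A global optimization approach for solving generalized nonlinear multiplicative programming problem," *Abstract and Applied Analysis*, 2014.

[2] C. D. Maranas and C. A. Floudas, "Global optimization in generalized geometric programming," *Computers and Chemical Engineering*, vol. 21, pp. 351–369, 1997.

[3] Y. Wang and Y. Lan, "Global optimization for special reverse convex programming," *Computers and Mathematics with Applications*, vol. 55, pp. 1154–1163, 2008.

[4] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

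[5] D. Bienstock and G. Muñoz, "LP formulations for mixed-integer polynomial optimization problems," arXiv:1501.00288.

[6] H. G. Pham and T. Mai, "Constrained nested-logit pricing: an exact reformulation and global optimization method," arXiv:2611.09023, 2026.

[7] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *Journal of Symbolic Computation*, vol. 13, pp. 255–299, 1992.

[8] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM Journal on Computing*, vol. 21, pp. 1008–1025, 1992.

[9] G. Jindal and M. Sagraloff, "Efficiently computing real roots of sparse polynomials," in *Proceedings of ISSAC*, 2017.

[10] P. Pébay, J. M. Rojas, and D. C. Thompson, "Optimization and $\mathrm{NP}_{\mathbb R}$-completeness of certain fewnomials," arXiv:0904.4060, 2009.

[11] D. J. Bates and F. Sottile, "Khovanskii–Rolle continuation for real solutions," *Foundations of Computational Mathematics*, vol. 11, pp. 563–587, 2011.

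[12] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[13] Y. Yomdin, "Smooth parametrizations in dynamics, analysis, diophantine and computational geometry," arXiv:1406.1719, 2014.

[14] G. Binyamini and D. Novikov, "Complex cellular structures," *Annals of Mathematics*, vol. 190, pp. 145–248, 2019.

[15] R. Cluckers, J. Pila, and A. Wilkie, "Uniform parameterization of subanalytic sets and diophantine applications," *Annales Scientifiques de l'École Normale Supérieure*, vol. 53, pp. 1–42, 2020.

[16] A. Pouly and D. S. Graça, "Computational complexity of solving polynomial differential equations over unbounded domains," *Theoretical Computer Science*, vol. 626, pp. 67–82, 2016.

[17] R. P. Brent, "Fast multiple-precision evaluation of elementary functions," *Journal of the ACM*, vol. 23, pp. 242–251, 1976.

[18] A. Gabrielov and N. Vorobjov, "Complexity of computations with Pfaffian and Noetherian functions," in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.

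[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[20] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Annales Scientifiques de l'École Normale Supérieure*, vol. 27, pp. 661–696, 1994.

[21] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Annales de l'Institut Fourier*, vol. 47, pp. 859–884, 1997.

[22] P. Koiran, "Approximating the volume of definable sets," in *Proceedings of FOCS*, 1995.

[23] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *Journal of Global Optimization*, vol. 5, pp. 253–265, 1994.
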